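# On Every Regular Problem with at Least Three Degrees of Freedom, Some SQP BFGS Run Increases the Multiplier Error at Every Sixth Step

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether any hypothesis on an equality constrained problem can guarantee a $q$-rate for the multiplier in the full-step SQP BFGS and DFP methods. The answer is no for every problem that satisfies the standard smoothness, rank and second-order assumptions and has at least three degrees of freedom. On each such problem there are runs in which the matrices converge to the Hessian of the Lagrangian and both $x$ and $(x,\lambda)$ converge $q$-superlinearly, while the ratio of successive multiplier errors tends to a positive constant along every sixth iteration. The constant does not depend on the problem: it is about $1.309$ for BFGS and $0.615$ for DFP. Other runs on the same problem give the multiplier any prescribed $q_1$ factor in $[0,\infty]$. The dichotomy stated by Chiang and Tapia therefore fails on all these problems. The number three cannot be lowered for quadratic programs. The starting data of our runs are specially chosen.

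**Key words:** SQP method, BFGS, DFP, Lagrange multiplier, $q$-superlinear convergence

# 1 Introduction

We consider the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^m$ and $m\ge1$. Its Lagrangian is $\ell(x,\lambda)=f(x)+\lambda^Th(x)$, and $d=n-m$ is its number of *degrees of freedom*.

ALGORITHM (SQP Secant Method): Given $x_0$ and a symmetric $B_0$, for $k=0,1,\dots$ solve

$$B_ks_k+\nabla_x\ell(x_k,\lambda_{k+1})=0,\qquad \nabla h(x_k)^Ts_k+h(x_k)=0 \tag{1.2}$$

for $(s_k,\lambda_{k+1})$. Set $x_{k+1}=x_k+s_k$ and $y_k=\nabla_x\ell(x_{k+1},\lambda_{k+1})-\nabla_x\ell(x_k,\lambda_{k+1})$. Obtain $B_{k+1}$ from one of the formulas

$$B_+=B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{y^Ts}\quad\text{(BFGS)},$$

$$B_+=\Big(I-\frac{ys^T}{y^Ts}\Big)B\Big(I-\frac{sy^T}{y^Ts}\Big)+\frac{yy^T}{y^Ts}\quad\text{(DFP)}.$$

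A *run* is an infinite sequence generated in this way.

The $q_1$ *factor* of a sequence $z_k\to z_*$ is $\limsup|z_{k+1}-z_*|/|z_k-z_*|$. The convergence is $q$-superlinear, $q$-linear or $q$-sublinear when this factor is zero, less than one or at least one, respectively. The $j$-step notions are obtained by replacing $z_{k+1}$ with $z_{k+j}$.

Local $q$-superlinear convergence of the pair $(x,\lambda)$ goes back to Han (1976) and Tapia (1977). For the variable $x$ it is due to Boggs, Tolle and Wang (1982) and Fontecilla, Steihaug and Tapia (1987). A rate for the multiplier has appeared as a hypothesis. Boggs and Tolle (1985) take it to be $q$-linear, and Gill, Murray, Saunders and Wright (1986) take it to be $q$-superlinear.

Chiang and Tapia (1989) studied this rate directly. Their Theorem 5.1 states that if $x$ and $(x,\lambda)$ converge $q$-superlinearly and $\{B_k\}$, $\{B_k^{-1}\}$ are bounded, then the $q_1$ factor of $\lambda$ is $0$ or $\infty$. Their Theorem 5.2 applies this to the standard secant updates. They regard the second alternative as unusual and argue informally that it cannot be removed. One may therefore hope to exclude it on a well-behaved class of problems, such as convex or analytic problems, or at least quadratic programs.

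We show that no such class exists once $d\ge3$, and that the intermediate factors occur as well. Fix *any* problem with $d\ge3$ that satisfies the standard assumptions of Section 2. There are runs, starting arbitrarily near the solution and its Hessian, in which $x$ and $(x,\lambda)$ converge $q$-superlinearly and the multiplier behaves in either of the following ways.

1. Its error ratio tends to $1.309\ldots$ (BFGS) or $0.615\ldots$ (DFP) along every sixth iteration, and to zero along the others.
2. Its $q_1$ factor is any prescribed element of $[0,\infty]$. When that element is $\infty$, $j$-step $q$-linear convergence can be made to fail for all $j$ up to a prescribed bound.

The first statement shows that the failure can occupy a fixed fraction of the iterations. Both statements apply to minimizing $\frac12|x|^2$ on a hyperplane of $\mathbb R^4$.

Earlier examples of irregular convergence use a problem designed for the purpose. Byrd (1985) and Yuan (1985) showed in this way that reduced Hessian methods may be only two-step superlinear. Wu, Wang and Hu (2026) give a polynomial problem on which stabilized SQP increases the primal error infinitely often while the pair converges quadratically. For unconstrained BFGS with exact line searches, Liu, Li and Wen (2026) and Xu and Hu (2026) prescribe the iterates and then interpolate an objective. In our results the problem is given, and only $(x_0,B_0)$ is at our disposal.

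Our construction has two precedents. Powell (1986) analyzed unit-step BFGS and DFP on a quadratic in two variables by scalar recurrences. Dai (2002) and Mascarenhas (2004) used BFGS orbits that repeat up to scaling. Our perturbation argument is the classical method of Lyapunov and Perron.

Section 2 contains the assumptions and three lemmas. In Section 3 we construct runs on a quadratic program, and in Section 4 we transfer them to an arbitrary problem. Section 5 contains the main theorems and shows that three degrees of freedom are needed in the quadratic case. Section 6 gives concluding remarks.

# 2 Preliminaries

Let $(x_*,\lambda_*)$ satisfy the first-order conditions for (1.1), and put $A_*=\nabla_x^2\ell(x_*,\lambda_*)$. We call the problem *regular* if the following hold.

- A1. The functions $f$ and $h$ are $C^2$ near $x_*$, and their second derivatives are Lipschitz continuous at $x_*$.
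- A2. The matrix $\nabla h(x_*)$ has rank $m$.
- A3. The matrix $A_*$ is positive definite on the null space of $\nabla h(x_*)^T$.

We write $|\cdot|$ for the Euclidean norm and its induced matrix norm. The notation $a_k\asymp b_k$ means that $a_k/b_k$ lies between two positive constants.

Replacing $f$ by $f+\lambda_*^Th$ only translates the multipliers, and both methods are invariant under affine changes of $x$. We may thus assume that $x_*=0$, $\lambda_*=0$ and $x=(t,w)\in\mathbb R^d\times\mathbb R^m$, with

$$\nabla h(0)^Tx=w,\qquad A_*=\begin{pmatrix}I&0\\0&A_N\end{pmatrix},\qquad B=A_*+\begin{pmatrix}E&C^T\\C&G\end{pmatrix}.$$

Here the $w$-space is the $A_*$-orthogonal complement of the tangent space. The *model problem* is

$$\text{minimize } \tfrac12x^TA_*x\quad\text{subject to } w=0. \tag{2.1}$$

It is convenient to put

$$\begin{aligned}&\chi=1,&&X=I-(I+E)^{-1},&&\hat C=C(I+E)^{-1}&&\text{for BFGS},\\ &\chi=0,&&X=E,&&\hat C=C&&\text{for DFP}.\end{aligned}$$

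**Lemma 2.1** *Let $t\ne0$ and let $I+E$ be positive definite. For the model problem the step from $(t,0)$ is $(s,0)$, where*

$$s=-(I+E)^{-1}t,\qquad t_+=-Es,\qquad\lambda_+=-Cs. \tag{2.2}$$

*With $u=s/|s|$, $P=I-uu^T$ and $g=PEu$, the update is*

$$E_+=PEP-\frac{\chi\,gg^T}{1+u^TEu},\qquad C_+=CP-\frac{\chi\,Cug^T}{1+u^TEu},\qquad G_+=G-\frac{\chi\,Cuu^TC^T}{1+u^TEu}. \tag{2.3}$$

*Moreover*

$$X_+=PXP,\qquad \hat C_+=\hat CP. \tag{2.4}$$

*Proof.* Equation (1.2) gives (2.2). Substituting $y=(s,0)$ in the updates gives (2.3), which for DFP contains (2.4). For BFGS the inverse form of the update reads $(I+E_+)^{-1}=P(I+E)^{-1}P+uu^T$. Also,

$$C_+=\hat C(I+E)\Big(P-\frac{ug^T}{1+u^TEu}\Big)=\hat CP(I+E_+).\qquad\square$$

**Lemma 2.2** *Let $|E|\le\frac12$, $|C|,|G|\le1$ and $t\ne0$, and let $\delta=|t|+|w|/|t|$ be sufficiently small. Then the step and the update for a regular problem at $x=(t,w)$ are well defined and continuous in $(x,B)$. We have $w_+=O(|t|^2)$, and the quantities $t_+/|t|$, $\lambda_+/|t|$ and $B_+$ differ by $O(\delta)$ from those in Lemma 2.1. The constants depend only on the problem.*

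*Proof.* The matrix of the linear system (1.2) has a uniformly bounded inverse. By A1, its solution differs by $O(|x|^2)$ from the solution for (2.1) at the same point. The latter is linear in $(t,w)$ and gives $w_+=0$. This proves the claims about $w_+$, $t_+$ and $\lambda_+$.

In particular the full step $s$ satisfies $|s|\asymp|t|$, and $\lambda_+=O(|t|)$. Hence $y=A_*s+O(|t||s|)$, and both $s/|s|$ and $y/|s|$ equal $(u,0)+O(\delta)$. The updates are homogeneous of degree zero in $(s,y)$. They are smooth near $s=y=(u,0)$, where their denominators are at least $\frac12$. $\square$

**Lemma 2.3** *Let the square matrices $L_k$ have period two. Let $0<\eta<1$, where $\eta^2$ is not the modulus of an eigenvalue of $L_1L_0$, and let $\vartheta_k\to0$. The following holds for every sufficiently large even $K$. If, for $k\ge K$, the functions $g_k(z_K,\dots,z_k)$ are continuous and bounded by $\vartheta_k\eta^k$ on the set where $|z_j|\le\eta^j$ for all $j$, then*

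$$z_{k+1}=L_kz_k+g_k(z_K,\dots,z_k)$$

*has a solution with $|z_k|\le\eta^k$ for all $k\ge K$.*

*Proof.* Put $L=L_1L_0$. Let $\Pi$ be its spectral projector for the eigenvalues of modulus less than $\eta^2$. For a given sequence $g$, put $\tilde g_i=L_1g_{2i}+g_{2i+1}$ and

$$z_{2i}=\sum_{K/2\le j<i}L^{i-1-j}\Pi\tilde g_j-\sum_{j\ge i}L^{i-1-j}(I-\Pi)\tilde g_j,\qquad z_{2i+1}=L_0z_{2i}+g_{2i}.$$

Negative powers are taken on the range of $I-\Pi$. These formulas solve the linear equation, and $|z_k|=O(\eta^k\sup_{j\ge K}\vartheta_j)$ uniformly in $K$.

For large $K$, composing them with $z\mapsto g(z)$ therefore maps the set $\{|z_k|\le\eta^k,\ k\ge K\}$ into itself. This set is convex and compact in the product topology. The map is continuous because the series converge uniformly. The Schauder–Tychonoff theorem gives a fixed point. $\square$

# 3 Runs on the Model Problem

Let $d\ge3$. In this section the runs lie in the first three tangential coordinates, and $E$ and $C$ vanish on the others. Suppose that

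$$X_k=M_kM_k^T,\qquad \hat C_k=e\,b^TM_k^T,$$

where $M_k$ is $3\times2$, and $e\in\mathbb R^m$ and $b\in\mathbb R^2$ are unit vectors. By (2.4) this form persists, with $M_{k+1}=P_kM_k$. Put $\Sigma_k=M_k^TM_k$ and $\mu_k=M_k^Tu_k$. Then

$$M_k=M_{k+1}+u_k\mu_k^T,\qquad M_{k+1}^Tu_k=0,\qquad\Sigma_{k+1}=\Sigma_k-\mu_k\mu_k^T.$$

For BFGS let $S_k=\Sigma_k$ and $v_k=\mu_k$. For DFP let

$$S_k=I-(I+\Sigma_k)^{-1},\qquad v_k=\frac{(I+\Sigma_{k+1})^{-1}\mu_k}{\big(1+\mu_k^T(I+\Sigma_{k+1})^{-1}\mu_k\big)^{1/2}}.$$

In both cases $S_{k+1}=S_k-v_kv_k^T$; for DFP this is the Sherman–Morrison formula. We write $R_k=(I-S_{k+1})^{-1}$.

**Lemma 3.1** *Suppose that $S_{k+1}$ and $I-S_k$ are positive definite and $v_k\ne0$. Then $v_{k+1}$ is a positive multiple of $S_{k+1}v_k$, and*

$$\gamma_k:=\frac{\det S_{k+2}}{\det S_{k+1}}=\frac{r_k}{1+r_k},$$

*where*

$$r_k=\frac{(v_k^TR_kv_k)^2}{v_k^TS_{k+1}v_k}\ \ \text{(BFGS)},\qquad r_k=\frac{(v_k^TR_k^2v_k)^2}{(1-v_k^TR_kv_k)\,v_k^TS_{k+1}v_k}\ \ \text{(DFP)}. \tag{3.1}$$

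*As $S_k\to0$ we have, with scalar factors $1+o(1)$,*

$$\lambda_{k+1}=-(1+o(1))|s_k|(b^TR_kv_k)e,\qquad|s_{k+1}||v_{k+1}|=(1+o(1))|s_k||S_{k+1}v_k|. \tag{3.2}$$

*Proof.* We drop the index $k$ and use

$$\mu_+=M_+^Ts_+/|s_+|,\qquad \det\Sigma_{++}/\det\Sigma_+=1-\mu_+^T\Sigma_+^{-1}\mu_+.$$

For BFGS put $\hat\mu=R\mu$. We have $E=M(I-\Sigma)^{-1}M^T$ and $(I-\Sigma)^{-1}\mu=\hat\mu/(1-\mu^T\hat\mu)$. Since $s_+=(I-M_+M_+^T)Es$, we obtain

$$s_+=|s|\,\frac{M_+\mu+(\mu^T\hat\mu)u}{1-\mu^T\hat\mu},\qquad\lambda_+=-|s|\,\frac{b^T\hat\mu}{1-\mu^T\hat\mu}\,e. \tag{3.3}$$

The two terms of $s_+$ are orthogonal. Thus $\mu_+=\Sigma_+\mu/\big(\mu^T\Sigma_+\mu+(\mu^T\hat\mu)^2\big)^{1/2}$, and all the claims follow.

For DFP put $\hat\mu=(I+\Sigma_+)^{-1}\mu$. Now $s_+=(I+M_+M_+^T)^{-1}Es$, which gives

$$s_+=|s|\big(M_+\hat\mu+|\mu|^2u\big),\qquad\lambda_+=-|s|(b^T\mu)e. \tag{3.4}$$

Thus $\mu_+=\Sigma_+\hat\mu/(\hat\mu^T\Sigma_+\hat\mu+|\mu|^4)^{1/2}$. The vector $v_+$ is a positive multiple of $(I+\Sigma_+)^{-1}\mu_+$, and hence of $S_+v$. Dividing the determinant ratio for $\Sigma$ by that for $I+\Sigma$ gives

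$$\gamma=\frac{|\mu|^4}{|\mu|^4+\hat\mu^TS_+\hat\mu}.$$

It remains to substitute $\mu=R\hat\mu$ and $\hat\mu=v/(1-v^TRv)^{1/2}$. $\square$

Let $\theta_k$ be the argument of $v_k$, and let $Q_k$ be the rotation of the plane through $\theta_k$. We will work with runs for which

$$Q_k^TS_{k+1}Q_k=\sigma_k\begin{pmatrix}a_k&1\\1&a_{k-1}\end{pmatrix},\qquad \sigma_k>0,\quad a_k>0,\quad D_k:=a_ka_{k-1}-1>0. \tag{3.5}$$

By Lemma 3.1, $\theta_{k+1}=\theta_k+\omega_k$ with $\omega_k=\operatorname{arccot}a_k$. Define $\varphi_k$ by

$$r_k=(1+\varphi_k)\frac{|v_k|^2}{\sigma_ka_k}.$$

Expanding (3.1), with $a_k$, $a_{k-1}$ and $r_k$ in a compact subset of $(0,\infty)$, gives

$$\varphi_k=2a_k\sigma_k+O(\sigma_k^2)\ \ \text{(BFGS)},\qquad\varphi_k=(4+r_k)a_k\sigma_k+O(\sigma_k^2)\ \ \text{(DFP)}. \tag{3.6}$$

**Lemma 3.2** *The form (3.5) persists, and*

$$\sigma_{k+1}=\frac{\sigma_kD_k}{1+a_k^2},\qquad D_kD_{k+1}=\gamma_k(1+a_k^2)^2,\qquad r_kr_{k+1}=(1+\varphi_{k+1})\frac{D_{k+1}}{1+D_{k+1}}. \tag{3.7}$$

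*Proof.* In the frame $Q_k$, the columns of $Q_{k+1}$ are $(a_k,1)^T$ and $(-1,a_k)^T$, each divided by $(1+a_k^2)^{1/2}$. The second is orthogonal to $v_{k+1}$. Both $S_{k+1}$ and $S_{k+2}$ therefore map it to $\sigma_k(0,D_k)^T/(1+a_k^2)^{1/2}$. This gives the second column of (3.5) at index $k+1$, together with the formula for $\sigma_{k+1}$.

The second identity follows from $\det S_{k+1}=\sigma_k^2D_k$. Finally, $1-\gamma_k=v_{k+1}^TS_{k+1}^{-1}v_{k+1}$ gives

$$|v_{k+1}|^2=(1-\gamma_k)\sigma_k(1+a_k^2)/a_k. \tag{3.8}$$

Inserting this in the definition of $\varphi_{k+1}$ gives the third identity. $\square$

Equations (3.7), with $\varphi_{k+1}$ evaluated from (3.1), (3.5) and (3.8), define a rational map of the state $Z_k=(\sigma_k,a_k,a_{k-1},r_k)$. The map extends smoothly to $\sigma_k=0$, where $\varphi_{k+1}=0$.

On that boundary it has a family of orbits of period two. For $p$ near $\frac14$, let $c$ be the positive root of

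$$(c+2p)(1+p-c)=p^2,$$

and let $c_0>c_1$ be the roots of $z^2-cz+p$. Reading indices modulo two, put

$$D=\frac{c+2p}{1-p},\qquad\bar a_k=\Big(\frac D{c_k}-1\Big)^{1/2},\qquad\bar r_k=\frac{c_k^2}{1-c_k^2},\qquad\bar\omega_k=\operatorname{arccot}\bar a_k.$$

Then

$$\bar a_0\bar a_1=1+D,\qquad\bar r_0\bar r_1=\frac{p^2}{(1+p)^2-c^2}=\frac D{1+D},$$

so (3.7) holds with $\gamma_k=c_k^2$. The addition formula for the cosine gives

$$\Omega:=\bar\omega_0+\bar\omega_1=\arccos\sqrt p. \tag{3.9}$$

In particular, $\Omega=\pi/3$ when $p=\frac14$.

We next linearize (3.7) about this orbit. The first equation has the solution $\bar\sigma_{2i}=p^i$, $\bar\sigma_{2i+1}=c_0p^i$. Let $\bar\varphi_k$ be the linear term of (3.6) at $(\bar\sigma_k,\bar a_k,\bar r_k)$. Write the relative first-order changes of $a_k$ and $r_k$ as $\xi_k$ and $\zeta_k+\xi_k/D$, respectively. Logarithmic differentiation of the last two equations in (3.7) gives

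$$\zeta_{k-1}+\zeta_k=\bar\varphi_k,\qquad\xi_{k-1}+\nu_k\xi_k+\xi_{k+1}=\frac{D(1-c_k^2)}{1+D}\zeta_k,$$

where

$$\nu_k=\frac{1-2D+4c_k+c_k^2}{1+D}.$$

We seek a solution that is multiplied by $p$ every two steps. It is determined by

$$\begin{aligned}\zeta_0+\zeta_1/p&=\bar\varphi_0,&\qquad\nu_0\xi_0+(1+1/p)\xi_1&=D(1-c_0^2)\zeta_0/(1+D),\\ \zeta_0+\zeta_1&=\bar\varphi_1,&(1+p)\xi_0+\nu_1\xi_1&=D(1-c_1^2)\zeta_1/(1+D).\end{aligned} \tag{3.10}$$

Define

$$\Lambda=\frac{c_0\bar a_0\xi_0+c_1\bar a_1\xi_1}{(1-p)D}. \tag{3.11}$$

At $p=\frac14$ we have $c=3(1+\sqrt5)/8$ and, after rounding,

$$c_0=0.950508,\quad c_1=0.263017,\quad D=2.284701,$$

$$\bar a_0=1.184762,\quad\bar a_1=2.772455,\quad\nu_0=0.345876,\quad\nu_1=-0.745321.$$

Since $\nu_0\nu_1<0$, the system (3.10) is nonsingular at and near $p=\frac14$. At $p=\frac14$ it gives the following values.

| | $\bar\varphi_0$ | $\bar\varphi_1$ | $\zeta_0$ | $\zeta_1$ | $\xi_0$ | $\xi_1$ | $\Lambda$ |
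|---|---|---|---|---|---|---|---|
| BFGS | 2.3695 | 5.2705 | 6.2375 | −0.9670 | −0.4330 | 0.1137 | −0.2362 |
| DFP | 15.8273 | 10.7368 | 9.0400 | 1.6968 | 0.9136 | 0.0582 | 0.6252 |

**Proposition 3.1** *Let $p$ be near $\frac14$, and put $\varepsilon_k=p^{k/2}$. For either update there are sequences $\sigma_k\asymp\varepsilon_k$ and $\psi_k$, and a constant $\psi_*$, such that*

$$\psi_{k+1}-\psi_k=\bar\omega_k+o(1),\qquad\psi_k=\psi_*+\tfrac k2\Omega+(1+\Lambda+o(1))\sigma_k\quad(k\text{ even}). \tag{3.12}$$

*For every $\beta\in\mathbb R$, the model problem has a feasible run, indexed by all large $k$, with the following properties.*

(i) *We have $E_k=O(\varepsilon_k)$, $C_k\to0$, $G_k\to0$ and $|t_{k+1}|\asymp\varepsilon_k|t_k|$.*

(ii) *There are orthogonal matrices $O_k$ for which $O_k^TE_kO_k/\varepsilon_k$, $O_k^Tt_k/|t_k|$ and $O_{k+1}^TO_k$ converge along even $k$ and along odd $k$.*

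(iii) *We have $\lambda_{k+1}=W_k\sin(\psi_k-\beta)\,e$, where*

$$W_k\asymp\varepsilon_k^{1/2}|t_k|,\qquad W_{k+1}/W_k=(1+o(1))\,\sigma_k/\sin\bar\omega_k.$$

*Proof.* Let $\bar Z_k$ be the periodic orbit, and let $V_k=O(\varepsilon_k)$ be the solution of the linearized equations found above. Write $Z_k=\bar Z_k+V_k+z_k$. Choose $\eta\in(p,\sqrt p)$ admissible in Lemma 2.3 for the derivatives $L_k$ of the rational map at $\bar Z_k$. When $|z_k|\le\eta^k$, the recurrence reads $z_{k+1}=L_kz_k+O(p^k)$. Lemma 2.3 gives an orbit with $z_k=O(\eta^k)=o(\varepsilon_k)$.

At one large index define $S_{k+1}$ and $v_k$ by (3.5) and (3.8), and recover $\Sigma_{k+1}$ and $\mu_k$. Choose a unit vector $u_k\in\mathbb R^3$ and a matrix $M_{k+1}$ with $M_{k+1}^Tu_k=0$ and $M_{k+1}^TM_{k+1}=\Sigma_{k+1}$. Put

$$M_k=M_{k+1}+u_k\mu_k^T,\qquad t_k=-(I+E_k)u_k,\qquad b=(\sin\beta,-\cos\beta)^T.$$

By Lemmas 3.1 and 3.2, the run from these data follows the orbit $Z_k$.

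We have $|M_k|^2\asymp|\mu_k|^2\asymp\varepsilon_k$. Hence the increments of $G_k$ in (2.3) are summable, and we may choose its initial value so that $G_k\to0$. The other assertions of (i) follow from (3.3) and (3.4).

For (ii) take $O_k=[\,u_k,\ M_{k+1}\Sigma_{k+1}^{-1/2}Q_k\,]$, extended by the identity on the remaining coordinates. The quantities

$$Q_k^T\Sigma_{k+1}Q_k/\varepsilon_k,\qquad Q_k^T\mu_k/\varepsilon_k^{1/2},\qquad Q_k^TQ_{k+1}$$

converge along each parity, the first to a positive definite matrix. So does $O_k^TM_kQ_k/\varepsilon_k^{1/2}$, whose row blocks before scaling are $\mu_k^TQ_k$ and $(Q_k^T\Sigma_{k+1}Q_k)^{1/2}$. Since $E_k=M_kM_k^T+O(\varepsilon_k^2)$ and $t_k/|t_k|=-u_k+O(\varepsilon_k)$, the first two limits in (ii) exist. By (3.3) or (3.4), $O_k^Tu_{k+1}$ converges along each parity. The identity $M_{k+2}=P_{k+1}M_{k+1}$ then gives the third limit.

Let $\psi_k$ be the argument of $R_kv_k$, which does not depend on $\beta$. By (3.5), $\psi_k=\theta_k+\sigma_k+O(\sigma_k^2)$. Also,

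$$\omega_k-\bar\omega_k=-\frac{\bar a_k\xi_k}{1+\bar a_k^2}+O(\eta^k)=-\frac{c_k\bar a_k\xi_k}D+O(\eta^k).$$

For even $k$, summation gives $\sum_{j\ge k}(\omega_j-\bar\omega_j)=-(\Lambda+o(1))\sigma_k$. This proves (3.12). Property (iii) follows from (3.2), because $|S_{k+1}v_k|=\sigma_k|v_k|/\sin\omega_k$. $\square$

# 4 From the Model Problem to an Arbitrary Problem

The features of the runs just constructed are of geometric size in $k$, whereas $|t_k|$ decreases faster than any geometric sequence. We use this gap to absorb the nonlinear terms of (1.1).

**Proposition 4.1** *Let (1.1) be regular with $d\ge3$. Denote by bars the quantities of a run from Proposition 3.1, and let $\eta>0$. The same method has a run on (1.1), indexed by all large $k$, such that $B_k\to A_*$, $w_k=o(|t_k|)$ and*

$$\frac{|t_{k+1}|}{|t_k|}=(1+o(1))\frac{|\bar t_{k+1}|}{|\bar t_k|},\qquad\frac{\lambda_{k+1}}{|t_k|}=\frac{\bar\lambda_{k+1}}{|\bar t_k|}+O(\eta^k). \tag{4.1}$$

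*Proof.* To a state $(t,E,C,G)$ at index $k$ associate the normalized state

$$Y=\big(O_k^TEO_k/\varepsilon_k,\ \ O_k^Tt/|t|,\ \ CO_k,\ \ G\big).$$

The formulas of Lemma 2.1 define a map $Y_{k+1}=\Psi_k(Y_k)$. We extend it to be homogeneous of degree zero in the second component.

The formulas of Lemma 2.1 commute with orthogonal changes of $t$. Thus $\Psi_k$ depends on $k$ only through $\varepsilon_k$ and $O_{k+1}^TO_k$. It is smooth in these parameters and in $Y$, including at $\varepsilon_k=0$, provided that the first component of $Y$ does not annihilate the second.

By (i) and (ii) of Proposition 3.1, the states $\bar Y_k$ converge along each parity to points with that property. Hence there are matrices $L_k$ of period two such that

$$\Psi_k(\bar Y_k+z)=\bar Y_{k+1}+L_kz+o(1)|z|\qquad\text{uniformly for }|z|\le\eta^k. \tag{4.2}$$

Here we have decreased $\eta$, if necessary, so that $\eta<1$ and $\eta$ is admissible in Lemma 2.3.

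Fix $0<\varrho<\eta p$ and a large even $K$. Given any sequence with $|z_k|\le\eta^k$ for $k\ge K$, define $\tau_k$ and $w_k$ recursively, starting from $\tau_K=\varrho^K$ and $w_K=0$. At index $k$, take the point $(t,w_k)$ and the matrix $B$ determined by $\bar Y_k+z_k$ and $|t|=\tau_k$. Perform one step and update for (1.1). Put $\tau_{k+1}=|t_+|$ and $w_{k+1}=w_+$, and let $\tilde Y_{k+1}$ be the normalization of the result.

Write $\delta_k=\tau_k+|w_k|/\tau_k$. As long as $\delta_k/\varepsilon_k$ is small, Lemma 2.2 gives

$$\tau_{k+1}\asymp\varepsilon_k\tau_k,\qquad\delta_{k+1}=O(\tau_k/\varepsilon_k),\qquad\tilde Y_{k+1}=\Psi_k(\bar Y_k+z_k)+O(\delta_k/\varepsilon_k).$$

The constants are independent of $K$ and of the sequence $z$. For large $K$, induction shows that the recursion is well defined and that

$$\tau_k\le\varrho^k,\qquad\delta_k/\varepsilon_k=O\big((\varrho/p)^k\big)=o(\eta^k).$$

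Together with (4.2), this shows that $g_k=\tilde Y_{k+1}-\bar Y_{k+1}-L_kz_k$ is $o(\eta^k)$, uniformly in $K$ and $z$. It is also continuous in $(z_K,\dots,z_k)$.

Lemma 2.3 gives a sequence with $\tilde Y_{k+1}=\bar Y_{k+1}+z_{k+1}$ for all $k\ge K$. The output of each step is then the input of the next, so we have a run on (1.1). Its normalized states differ from $\bar Y_k$ by at most $\eta^k$. The conclusions follow from (2.2) and Lemma 2.2. $\square$

# 5 Implications for the Multiplier

We call a run *regular* if

- $B_k\to A_*$;
- $\{x_k\}$ and $\{(x_k,\lambda_k)\}$ converge $q$-superlinearly to $x_*$ and $(x_*,\lambda_*)$;
- $\lambda_k\ne\lambda_*$ for all large $k$.

A tail of a regular run is again a regular run. Such runs can therefore be taken to start, and to remain, arbitrarily near $(x_*,\lambda_*,A_*)$. If $A_*$ is positive definite, their matrices are then uniformly positive definite. In that case they satisfy the hypotheses of Theorems 5.1 and 5.2 of Chiang and Tapia.

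In the next lemma, $\operatorname{dist}$ is the distance on the circle $\mathbb R/\pi\mathbb Z$. We return to the normalization $\lambda_*=0$ in the proofs.

**Lemma 5.1** *Let (1.1) be regular with $d\ge3$, and take $\sigma_k$ and $\psi_k$ from Proposition 3.1. Suppose that $\Delta_k=\operatorname{dist}(\psi_k,\beta)$ is at least $\sigma_k^N$ for some $N$ and all large $k$. Then (1.1) has a regular run such that, in every norm on $\mathbb R^m$ and for each fixed $j\ge1$,*

$$\frac{\|\lambda_{k+1+j}-\lambda_*\|}{\|\lambda_{k+1}-\lambda_*\|}=(1+o(1))\,\frac{\sin\Delta_{k+j}}{\sin\Delta_k}\prod_{i=k}^{k+j-1}\frac{\sigma_i}{\sin\bar\omega_i}. \tag{5.1}$$

*For $j=1$, this ratio equals $(1+o(1))\sigma_k/\Delta_k+o(1)$.*

*Proof.* Apply Proposition 4.1 with $\eta<p^{(N+1)/2}$. By Proposition 3.1(iii), the error $O(\eta^k)$ in (4.1) is $o(|\bar\lambda_{k+1}|/|\bar t_k|)$. Thus $\lambda_{k+1}$ is nonzero and asymptotically parallel to $e$, and (5.1) follows.

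We have $|x_{k+1}|\asymp\varepsilon_k|x_k|$ and $\lambda_{k+1}=O(\varepsilon_k^{1/2}|x_k|)$. Hence both $x$ and the pair converge $q$-superlinearly.

Along a subsequence with $\Delta_k\to0$, (3.12) gives $\sin\Delta_{k+1}/\sin\bar\omega_k\to1$. Along a subsequence with $\Delta_k$ bounded away from zero, both the ratio and $\sigma_k/\Delta_k$ tend to zero. This proves the last claim. $\square$

**Theorem 5.1** *Let (1.1) be any regular problem with $m\ge1$ and $n-m\ge3$. The SQP BFGS and SQP DFP methods each have a regular run such that, in every norm,*

$$\frac{\|\lambda_{k+1}-\lambda_*\|}{\|\lambda_k-\lambda_*\|}\longrightarrow\begin{cases}\kappa&\text{along one residue class of }k\text{ modulo }6,\\0&\text{along the other five.}\end{cases}$$

*Here $\kappa=1/(1+\Lambda)$, with $\Lambda$ given by (3.11) at $p=\frac14$. Thus $\kappa\approx1.309$ for BFGS and $\kappa\approx0.615$ for DFP.*

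*Proof.* Take $p=\frac14$ and $\beta=\psi_*$. Then $\Omega=\pi/3$, and (3.12) gives

$$\Delta_k=(1+\Lambda+o(1))\sigma_k\qquad\text{for }k\equiv0\pmod6,$$

where $1+\Lambda>0$. Along the other classes, $\psi_k-\beta$ tends modulo $\pi$ to

$$\bar\omega_0,\quad\pi/3,\quad\pi/3+\bar\omega_0,\quad2\pi/3,\quad2\pi/3+\bar\omega_0.$$

None of these is a multiple of $\pi$, because $0<\bar\omega_0<\pi/3$. Lemma 5.1 applies with $N=2$ and gives the result. $\square$

To obtain other factors we make the rotation irrational and select $\beta$ by the following lemma.

**Lemma 5.2** *Suppose that every tail of $\{\psi_k\}$ is dense in $\mathbb R/\pi\mathbb Z$, and that $\liminf_k\operatorname{dist}(\psi_{k+j},\psi_k)>0$ for each $j\ge1$. Let $\rho_k\asymp\vartheta^k$ with $0<\vartheta<1$. Then there is a $\beta$ with*

$$\liminf_k\ \operatorname{dist}(\psi_k,\beta)/\rho_k=1.$$

*Proof.* Let $I_k$ be the open arc with center $\psi_k$ and radius $\rho_k$. Discard finitely many indices, so that the complement $F$ of $\bigcup I_k$ has positive measure. Let $F^*\subset F$ be the support of Lebesgue measure restricted to $F$. Put

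$$U_N=\bigcup_{k\ge N}\{\beta:\operatorname{dist}(\psi_k,\beta)<(1+1/N)\rho_k\}.$$

Any point of $F^*\cap\bigcap_NU_N$ has the required property. By Baire's theorem, it suffices to show that each open set $U_N$ is dense in $F^*$.

The arcs $I_j$ with $j>k$ cover a set of measure $o(\rho_k)$ within distance $2\rho_k$ of $\psi_k$. Indeed, for fixed $i$ and large $k$ the first $i$ of them are too far away, and the rest have total length $O(\vartheta^i\rho_k)$. Choose $N'\ge N$ so that this measure is less than $\rho_k/N$ for $k\ge N'$.

An open set that meets $F^*$ contains a density point of $F$ that is not an endpoint of any $I_k$. It therefore contains a closed arc $V$ such that

- the endpoints of $V$ lie in $F$;
- more than half of $V$, by measure, lies in $F$;
- $V$ misses $I_k$ for $k<N'$.

Any $I_k$ that meets $V$ lies in $V$, and some $I_k$ does so because the tails are dense. Take the least such $k$. Since $I_k$ occupies less than half of $V$, there is an open arc of length $\rho_k/N$ in $V$ that adjoins $I_k$. This arc misses every $I_j$ with $j\le k$, and the later arcs cover less than its full measure. It therefore contains a point of $F^*\cap U_N$. $\square$

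**Theorem 5.2** *Let (1.1) be any regular problem with $m\ge1$ and $n-m\ge3$, and consider the SQP BFGS or SQP DFP method.*

(i) *For every $q\in[0,\infty]$ there is a regular run whose multipliers have $q_1$ factor $q$ in every norm.*

(ii) *For every integer $J\ge1$ there is a regular run with*

$$\limsup_k\frac{|\lambda_{k+j}-\lambda_*|}{|\lambda_k-\lambda_*|}=\infty\qquad\text{for }j=1,\dots,J.$$

*Proof.* The limit points of $\psi_{k+j}-\psi_k$, for $j\ge1$, have the forms $(i+1)\Omega$, $i\Omega+\bar\omega_0$ and $i\Omega+\bar\omega_1$, with $i\ge0$. These are analytic functions of $p$. Those of the first form are nonconstant by (3.9). The others are not multiples of $\pi$ at $p=\frac14$.

Outside a countable set of values of $p$ near $\frac14$, none of them is a multiple of $\pi$. For such a $p$, the number $\Omega/\pi$ is irrational, and (3.12) shows that Lemma 5.2 applies.

For $0<q<\infty$ take $\rho_k=\sigma_k/q$, and for $q=0$ take $\rho_k=\sigma_k^{1/2}$. Then $\limsup\sigma_k/\Delta_k=q$, and Lemma 5.1 gives the required run.

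For (ii), which includes the case $q=\infty$ of (i), take $\rho_k=\sigma_k^{J+1}$. Along a subsequence, $\Delta_k\asymp\sigma_k^{J+1}$. Along the same subsequence, $\Delta_{k+1},\dots,\Delta_{k+J}$ stay away from zero. The ratio (5.1) is then of order $\sigma_k^{\,j-J-1}$, which tends to infinity for $j\le J$. $\square$

The hypothesis $n-m\ge3$ cannot be weakened in either theorem.

**Proposition 5.1** *Let (1.1) be a regular quadratic program with affine constraints and $n-m\le2$. Consider a run of either method in which every $B_k$ is positive definite on the tangent space, $x_k\ne x_*$ for all $k$, and $x_k\to x_*$ $q$-superlinearly. Then either $\lambda_k=\lambda_*$ for all $k\ge3$, or $\{\lambda_k\}$ converges $q$-superlinearly.*

*Proof.* In our coordinates the problem is (2.1), and $w_k=0$ for $k\ge1$. For $k\ge2$, Lemma 2.1 gives $E_ku_{k-1}=0$ and $C_ku_{k-1}=0$. If $d\le1$, the run reaches $x_*$. Thus $d=2$, and

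$$E_k=\alpha_kn_kn_k^T,\qquad C_k=b_kn_k^T,$$

where $n_k$ is a unit vector orthogonal to $u_{k-1}$. Since the run does not reach $x_*$, we have $\alpha_k\ne0$.

Put $\pi_k=n_k^Tn_{k+1}$. By (2.3), there is a scalar $g_k>0$ with

$$\alpha_{k+1}=g_k\pi_k^2\alpha_k,\qquad b_{k+1}=g_k\pi_kb_k.$$

By (2.2),

$$t_{k+1}=-\alpha_k(n_k^Ts_k)n_k,\qquad\lambda_{k+1}=-(n_k^Ts_k)b_k,\qquad n_{k+1}^Ts_{k+1}=\frac{\alpha_k\pi_k\,n_k^Ts_k}{1+\alpha_{k+1}}.$$

Consequently

$$\lambda_{k+2}=\frac{\alpha_{k+1}}{1+\alpha_{k+1}}\lambda_{k+1},\qquad|t_{k+2}|=\frac{|\pi_k\alpha_{k+1}|}{1+\alpha_{k+1}}|t_{k+1}|. \tag{5.2}$$

By (2.4), step $k$ multiplies the nonzero eigenvalue of $X_k$ by $\pi_k^2\le1$. Hence $\alpha_k$ has a finite limit greater than $-1$. If that limit were nonzero, then $\pi_k^2\to1$, and (5.2) would contradict the $q$-superlinear convergence of $x$. Thus $\alpha_k\to0$, and (5.2) gives the result. $\square$

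# 6 Summary and Concluding Remarks

On every regular problem with at least three degrees of freedom, the SQP BFGS and DFP methods have runs in which the multiplier fails to converge superlinearly at one iteration in six. They also have runs with every possible $q_1$ factor. This happens even though $B_k\to A_*$. The rate hypotheses on the multiplier used by Boggs and Tolle and by Gill, Murray, Saunders and Wright therefore cannot be deduced, for these full-step methods, from properties of such a problem and the accuracy of the starting data.

The mechanism is visible in Proposition 3.1. Apart from a rapidly decreasing amplitude, the multiplier error is one coordinate of a rotating vector in the plane. When this coordinate nearly vanishes, the multiplier is exceptionally accurate, and the next estimate may be worse. With two degrees of freedom the plane is replaced by a line, and no rotation is possible. This supports the view of Chiang and Tapia that $q$-convergence is a pessimistic measure for the multiplier.

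Their dichotomy, however, does not hold. The gap is at equation (5.10) of their proof. The vector they call $w_{m_k}$ is $o(|x_{m_k}-x_*|)$, by their (5.4) and (5.9). In (5.10) its norm is replaced by a quantity that their Lemma 5.1 shows to be asymptotic to $|x_{m_k}-x_*|$.

Our runs start from specially chosen data and are followed in exact arithmetic. We make no claim about the behavior from typical data. The PSB update coincides with DFP when $A_*=I$ in the model problem, since then $y_k=s_k$. Our DFP results therefore hold for PSB when minimizing $\frac12|x|^2$ subject to $x_4=0$ in $\mathbb R^4$. We have not treated PSB on general problems, or Broyden's nonsymmetric update.
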